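# When Is Rademacher Complexity Easier Than Counting?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rademacher complexity has been proposed as a surrogate for the number of solutions of a formula. We ask how hard the surrogate itself is to approximate, and we answer this for every finite Boolean constraint language. On $n$ variables, the best polynomial time approximation ratio takes one of five forms: $1+\epsilon$, a constant, about $\sqrt n$, about $n$, or no finite ratio. The main step is a converse to Massart's Lemma. We refine the lemma using the sizes of a set's coordinate projections, and prove that the refined bound is within a factor of 2 of the Rademacher complexity of every affine set. This gives a deterministic 2-approximation for parity constraints, although the optimization problem that defines Rademacher complexity cannot be approximated there within any constant.

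## Introduction

Many inference tasks require the total weight $Z(w)=\sum_{\mathbf x}w(\mathbf x)$ of a non-negative function on $\{-1,1\}^n$. Model counting is the case in which $w$ indicates the solutions of a formula. Since the sum is usually intractable, it is often replaced by a related quantity.

One line of work uses a geometric replacement. Barvinok (1997) and Barvinok and Samorodnitsky (2001) estimate the size of a set from its average distance to a random point. Kuck, Sabharwal, and Ermon (2018) identify this quantity with Rademacher complexity, extend it to weight functions, and use it to bound partition functions and model counts. These methods all assume an oracle for a randomly perturbed optimization problem.

This leaves a question about the premise of the method: for which formulas is Rademacher complexity actually easy to approximate? The complexity of the oracle does not settle the matter. Rademacher complexity is an average over perturbations, so it may be accessible even when individual perturbed problems are hard.

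We classify all finite Boolean constraint languages by the approximability of their Rademacher complexity (Theorem 2). Exactly one family admits a constant ratio without an efficient oracle, namely parity constraints. For these, the usual reduction can be reversed. We count the solutions of projections and recover the Rademacher complexity within a factor of 2 (Theorem 1).

Our classification is modeled on the trichotomy of Dyer, Goldberg, and Jerrum (2010) for approximate counting. Mossel and Umans (2002) study a related question for the VC dimension of classes given by circuits. Meka (2015) approximates Gaussian suprema deterministically, in time polynomial in the size of the set. Our sets may be exponentially large.

The closest precedent for Theorem 1 is the theory of random Fourier series. Marcus and Pisier (1981) characterize their expected suprema up to universal constants, and Rodríguez-Piazza relates these suprema to the largest quasi-independent set of frequencies (see Lefèvre et al. 2009, Theorem 3.4). With an unspecified constant, our lower bound can also be derived by applying the Marcus–Pisier contraction principle to a random basis. Characterizations up to universal constants are known for general Bernoulli processes (Bednorz and Latała 2014; Liu and Zadik 2026), with recent work on the stationary case (Bednorz, Martynek, and Meller 2026). We use none of these results. Theorem 1 contributes the factor 2, an elementary proof, and an algorithm that is polynomial in $n$.

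## Background

We write $\log$ for $\log_2$ and measure entropy in bits. The bit $b$ is identified with the sign $(-1)^b$. A *linear code* is then a subgroup of $\{-1,1\}^n$, and an *affine set* is a translate of one. The projection of a set $A$ onto the coordinates in $S$ is denoted $A_S$.

**Definition 1.** For a non-empty $A\subseteq\{-1,1\}^n$ and scales $\mathbf a\in[0,\infty)^n$, let
$$\delta_{\mathbf a}(\mathbf c,A)=\max_{\mathbf x\in A}\sum_{i=1}^n a_ic_ix_i,\qquad \mathcal R_{\mathbf a}(A)=\mathbb E_{\mathbf c}\,\delta_{\mathbf a}(\mathbf c,A),$$
where $\mathbf c$ is uniform on $\{-1,1\}^n$. We omit $\mathbf a$ when all scales equal 1.

Thus $\mathcal R(A)$ is the weighted Rademacher complexity $\mathcal R(w)=\mathbb E\max_{\mathbf x}\{\langle\mathbf c,\mathbf x\rangle+\log w(\mathbf x)\}$ of Kuck, Sabharwal, and Ermon, evaluated at the indicator of $A$. A zero scale hides a variable, as in projected model counting. We need the following standard facts.

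**Proposition 1.**

- (a) $\mathcal R_{\mathbf a}(A)$ is non-decreasing in $A$ and in each $a_i$. It is unchanged by translating $A$, or by deleting a coordinate that is constant on $A$ or has scale zero.
- (b) If $A_S=\{-1,1\}^S$, then $\mathcal R_{\mathbf a}(A)\ge\sum_{i\in S}a_i$.
- (c) $\mathcal R(A)=n-2\,\mathbb E\,\mathrm{dist}(\mathbf c,A)$, where dist is Hamming distance.
- (d) If $m$ Hamming balls of radius $d$ cover $A$, then $\mathcal R(A)\le 2d+\sqrt{2n\ln m}$.
- (e) $\mathrm{Var}\,\delta_{\mathbf a}(\mathbf c,A)\le\|\mathbf a\|_2^2$.
- (f) If $A$ contains a pair $\mathbf x,-\mathbf x$, then $\mathcal R_{\mathbf a}(A)\ge\|\mathbf a\|_2/\sqrt2$.

Part (a) follows from the symmetry of $\mathbf c$, which also makes $\mathcal R_{\mathbf a}$ an even convex function of each $a_i$. Parts (b) and (c) are then immediate. Part (d) follows from Massart's Lemma, $\mathcal R_{\mathbf a}(A)\le\|\mathbf a\|_2\sqrt{2\ln|A|}$ (Massart 2000), applied to the centers. Part (e) is the Efron–Stein inequality, and (f) is Khintchine's inequality with the constant of Szarek (1976).

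## Problem Setup

A *constraint language* $\Gamma$ is a finite set of non-empty Boolean relations. A $\Gamma$-formula is a conjunction of these relations applied to variables, with repetitions allowed.

**Definition 2.** An instance of $\mathrm{Rad}(\Gamma)$ is a satisfiable $\Gamma$-formula on $n$ variables, together with rational scales $\mathbf a\ge0$. An algorithm has *ratio* $\kappa$ if its output lies in $[\mathcal R_{\mathbf a}(A)/\kappa,\ \mathcal R_{\mathbf a}(A)]$, where $A$ is the solution set.

A fully polynomial randomized approximation scheme (FPRAS) achieves ratio $1+\epsilon$ with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$.

We concentrate on indicator weights because general weights satisfy
$$\gamma\log w_{max}\le\mathcal R(w^\gamma)\le\gamma\log w_{max}+n.$$
In a family of weights closed under powers, estimating $\mathcal R$ is therefore at least as hard as estimating the largest weight. For the indicator of a non-empty set, this observation gives no information.

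An operation $f:\{0,1\}^m\to\{0,1\}$ is a *polymorphism* of $\Gamma$ if applying it coordinatewise to any $m$ tuples of a relation in $\Gamma$ gives a tuple of that relation. The set $\mathrm{Pol}(\Gamma)$ of polymorphisms contains the projections and is closed under composition. We write $0,1$ for the constant operations, $\mathrm{maj}$ for ternary majority, and $\oplus_3$ for ternary parity.

**Proposition 2** (Post 1941; see Böhler et al. 2003).

- (a) If $\mathrm{Pol}(\Gamma)$ contains $\oplus_3$ but not $\mathrm{maj}$, then every polymorphism is an affine function over $\mathbb F_2$.
- (b) If it contains $\mathrm{maj}$ but none of $\wedge,\vee,\oplus_3$, then its ternary members are $\mathrm{maj}$ and the three projections.
- (c) If it contains none of $\wedge,\vee,\mathrm{maj},\oplus_3$, then every polymorphism depends on at most one argument.

## Projection Bounds on $\mathcal R_{\mathbf a}(A)$

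The size of a set does not determine its Rademacher complexity, because size ignores shape. We record some of the shape by counting all projections. Write $q(S)=\sum_{i\in S}q_i$ and $a^2(S)=\sum_{i\in S}a_i^2$.

**Definition 3.** Let $P(A)=\{\mathbf q\ge0: q(S)\le\log|A_S|\text{ for all }S\}$. The *projection bound* is
$$U_{\mathbf a}(A)=\sqrt{2\ln2}\ \max_{\mathbf q\in P(A)}\sum_{i=1}^na_i\sqrt{q_i}.$$

Keeping only the constraint for the full coordinate set gives exactly Massart's bound, so $U_{\mathbf a}$ is never larger than that bound.

### Algorithmic Strategy

When $A$ is affine, $r(S)=\log|A_S|$ is a matroid rank function and can be computed by Gaussian elimination. We repeatedly remove the block of coordinates with the largest squared scale per unit of rank. This is the classical decomposition underlying lexicographically optimal bases (Fujishige 1980).

> **Algorithm 1: Projection Bound for an Affine Set**
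>
> **Inputs:** Linear equations defining a non-empty affine set $A$, and scales $\mathbf a$.
>
> **Output:** The number $U_{\mathbf a}(A)$.
>
> 1. Project away all coordinates that are constant on $A$ or have scale zero. Set $F_0=\emptyset$.
> 2. For $j=1,2,\dots$, while coordinates remain, choose a non-empty set $E_j$ disjoint from $F_{j-1}$ that maximizes
> $$\lambda_j=\frac{a^2(E_j)}{r(F_{j-1}\cup E_j)-r(F_{j-1})}.$$
> Call the denominator $r_j$, and set $F_j=F_{j-1}\cup E_j$.
> 3. Output $\sqrt{2\ln2}\,\sum_j\sqrt{r_j\,a^2(E_j)}$.

**Lemma 1.** Algorithm 1 is well defined, runs in polynomial time, and outputs $U_{\mathbf a}(A)$.

The output can be evaluated to any desired precision, and we ignore this rounding when stating ratios. The lemmas of this section are proved in the appendix.

### Bounding the Rademacher Complexity of an Affine Set

**Lower bound.** We first treat a single block. The idea is to follow a Gibbs distribution on the code as its temperature falls. While more than half of the entropy remains, many coordinates are undecided. Undecided coordinates respond to their own perturbations, which forces the distribution to correlate with $\mathbf c$.

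**Lemma 2.** Let $C$ be a linear code of dimension $k\ge1$. Suppose that all scales are positive and that $a^2(S)/\|\mathbf a\|_2^2\le r(S)/k$ for every $S$. Then
$$\mathcal R_{\mathbf a}(C)\ge\tfrac12\|\mathbf a\|_2\sqrt{2\ln|C|}.$$

**Upper bound.** Here we measure how much information the maximizer carries about each perturbation. Bu, Zou, and Veeravalli (2020) use the same per-coordinate accounting to bound generalization error.

**Lemma 3.** Every non-empty set $A$ satisfies $\mathcal R_{\mathbf a}(A)\le U_{\mathbf a}(A)$.

Combining the three lemmas gives our first main result.

**Theorem 1.** For every non-empty affine set $A$ and all scales $\mathbf a\ge0$,
$$\tfrac12\,U_{\mathbf a}(A)\le\mathcal R_{\mathbf a}(A)\le U_{\mathbf a}(A).$$
In particular, $\mathcal R_{\mathbf a}(A)$ has a deterministic polynomial time 2-approximation.

*Proof.* Only the lower bound remains. By translation we may assume that $A$ is linear. Let $C_j$ be the projection onto $E_j$ of the codewords that equal $+1$ on $F_{j-1}$. Its rank function is $S\mapsto r(F_{j-1}\cup S)-r(F_{j-1})$. By the choice of $E_j$, it satisfies the hypothesis of Lemma 2.

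We build a codeword one block at a time. Given the values chosen on $F_{j-1}$, the admissible values on $E_j$ form a translate of $C_j$. Choose the admissible value that is best for the perturbations on $E_j$. The translate depends only on earlier perturbations, so the expected contribution of this block is $\mathcal R_{\mathbf a}(C_j)$. Lemmas 2 and 1 now give
$$\mathcal R_{\mathbf a}(A)\ge\sum_j\mathcal R_{\mathbf a}(C_j)\ge\tfrac12\sqrt{2\ln2}\sum_j\sqrt{r_j\,a^2(E_j)}=\tfrac12U_{\mathbf a}(A).\qquad\square$$

**Corollary 1.** Suppose the coordinate permutations preserving a linear code $C$ act transitively, as they do for every cyclic code. Then $\frac12\sqrt{2n\ln|C|}\le\mathcal R(C)\le\sqrt{2n\ln|C|}$.

*Proof.* The indicator vector of a matroid basis lies in $P(C)$. Its average over these permutations also lies in $P(C)$, and every entry of that average equals $\log|C|/n$. Hence $U(C)$ equals Massart's bound. $\square$

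### Classifying Constraint Languages

Theorem 1 supplies the second case of our classification. The other algorithms and all hardness results are given in the appendix.

**Theorem 2.** Let $\Gamma$ be a constraint language. The first applicable case below describes the polynomial time approximability of $\mathrm{Rad}(\Gamma)$.

1. If $\mathrm{Pol}(\Gamma)$ contains $\{\wedge,\vee\}$ or $\{\mathrm{maj},\oplus_3\}$, there is an FPRAS.
2. If it contains $\oplus_3$, ratio 2 is achievable, and ratio $1+\epsilon$ is NP-hard for some $\epsilon>0$.
3. If it contains $\{\neg\}$, $\{0,1\}$, $\{\wedge,1\}$ or $\{\vee,0\}$, ratio $\sqrt{2n}$ is achievable, and ratio $n^{1/2-\epsilon}$ is NP-hard for every $\epsilon\in(0,1/2)$.
4. If it contains $\wedge$, $\vee$ or $\mathrm{maj}$, ratio $n$ is achievable, and ratio $n^{1-\epsilon}$ is NP-hard for every $\epsilon\in(0,1)$.
5. Otherwise, deciding whether $\mathcal R(A)>0$ is NP-hard, and hence so is every finite ratio.

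The algorithms in cases 2–4 are deterministic. Hardness holds with all scales equal to 1 in cases 3–5, and with scales in $\{0,1\}$ in case 2.

## Examples

### Spin Glass Model

Given subsets $S_1,\dots,S_n$ of $N$ spins, the vectors $(\prod_{j\in S_i}\sigma_j)_{i\le n}$ form a linear code. Up to sign, its Rademacher complexity is the expected ground state energy with independent couplings $\pm a_i$. (See Abbara et al. (2020) for this correspondence in learning problems.) Theorem 1 determines that energy within a factor of 2 on every hypergraph, for arbitrary coupling strengths. On the complete graph with unit strengths it gives, asymptotically, the interval $[0.416,\,0.833]\,N^{3/2}$, which contains the Parisi value of about $0.763\,N^{3/2}$.

### Propositional Model Counting

Table 1 compares Theorem 2 with the counting trichotomy.

| Constraints | Counting | Rademacher complexity |
|---|---|---|
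| $x\ne y$ | exact in polynomial time | FPRAS |
| $x\to y$ | equivalent to #BIS | FPRAS |
| $x\oplus y\oplus z=0$ | exact in polynomial time | ratio 2, no approximation scheme |
| $x\wedge y\to z$ | no FPRAS | ratio about $\sqrt n$ |
| $\neg x\vee\neg y$ | no FPRAS | ratio about $n$ |
| all 3-clauses | no FPRAS | no finite ratio |

*Table 1: The counting column is from Dyer, Goldberg, and Jerrum (2010). #BIS is the problem of approximately counting independent sets in a bipartite graph. Negative entries assume $\mathrm{NP}\ne\mathrm{RP}$.*

### Analysis

For implications, the surrogate is easier than counting is currently known to be. We know of no polynomial time scheme for #BIS, although Liu and Yin (2026) recently gave a subexponential one.

For parity constraints the order is reversed, and Rademacher complexity lies strictly between counting and the oracle. Indeed, Håstad (2001) shows that it is NP-hard to distinguish systems of $n$ parity equations in which a $1-\epsilon$ fraction can be satisfied from those in which at most a $1/2+\epsilon$ fraction can. Let $C$ be the code of possible left-hand sides and $\mathbf c$ the right-hand side. The two cases become $\delta(\mathbf c,C)\ge(1-2\epsilon)n$ and $\delta(\mathbf c,C)\le2\epsilon n$.

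The constant $1/2$ in Theorem 1 cannot be raised above $1/(2\sqrt{\ln2})\approx0.601$, as the code $\{\pm(1,1)\}$ shows. The lower bound also fails for general sets. A Hamming ball of radius 1 has $\mathcal R\le2$ and $U=\sqrt{2n\ln(n+1)}$.

## Conclusion

We classified Boolean constraint languages by the approximability of their Rademacher complexity. We also showed that the sizes of an affine set's projections determine its Rademacher complexity within a factor of 2.

Two finer questions remain open. We have not determined the best constant in Theorem 1, or the exact hardness threshold in case 2. In addition, our reduction for case 2 uses hidden variables. It avoids them when a suitable long parity relation is available, but we do not know whether ternary parity constraints with all scales equal to 1 admit an approximation scheme.

## Appendix

We first prove the **lower bound** and the **upper bound**, and then analyze Algorithm 1. The last two subsections prove the **algorithmic** and **hardness** parts of Theorem 2.

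### Lower Bound

*Proof of Lemma 2.* Both sides are homogeneous in $\mathbf a$, so assume $\|\mathbf a\|_2^2=k$ and put $q_i=a_i^2$. Then $q(S)\le r(S)$ for all $S$, with equality on the full coordinate set. In particular, no coordinate is constant on $C$. We must show that $\mathcal R_{\mathbf a}(C)\ge k\sqrt{(\ln2)/2}$.

**Step 1: Entropy of a random codeword.** Every random variable $X$ with values in $C$ satisfies the Shearer-type inequality
$$H(X)\le\sum_iq_iH(X_i).\tag{1}$$
To see this, order the coordinates so that $h_i=H(X_i)$ is non-decreasing, and write $[i]=\{1,\dots,i\}$. The coordinates at which $r([i])$ increases determine $X$. Subadditivity and summation by parts give
$$\begin{aligned}H(X)&\le\sum_i\big(r([i])-r([i-1])\big)h_i=kh_n-\sum_{i<n}r([i])(h_{i+1}-h_i)\\&\le kh_n-\sum_{i<n}q([i])(h_{i+1}-h_i)=\sum_iq_ih_i.\end{aligned}$$

**Step 2: Entropy of one sign.** Let $h(y)$ be the entropy of a sign with mean $\tanh y$. We use the classical bound
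$$h(y)\le\operatorname{sech}y.\tag{2}$$
The difference $\operatorname{sech}y-h(y)$ is even, and it vanishes at $0$ and at infinity. Its derivative is $(y/\ln2-\sinh y)\operatorname{sech}^2y$. On $(0,\infty)$ this is first positive and then negative, which proves (2).

**Step 3: Response to a perturbation.** For $\beta\ge0$, let $\mu$ be the distribution on $C$ proportional to $e^{\beta W(\mathbf x)}$, where $W(\mathbf x)=\sum_ia_ic_ix_i$. Write $\langle\cdot\rangle$ for expectation under $\mu$, and define
$$g(\beta)=\frac1k\,\mathbb E_{\mathbf c}\langle W\rangle,\qquad s(\beta)=\frac1k\,\mathbb E_{\mathbf c}H(\mu).$$
Then $g(0)=0$, $s(0)=1$, and $g(\beta)\le\mathcal R_{\mathbf a}(C)/k$.

Fix $i$ and all $c_j$ with $j\ne i$. Coordinate $i$ takes both values on $C$, so there is a finite $u$, independent of $c_i$, with $\langle x_i\rangle=\tanh(u+\beta a_ic_i)$. Put $y_\pm=u\pm\beta a_i$. Averaging over $c_i$ gives
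$$\begin{aligned}\mathbb E_{c_i}\big[a_ic_i\langle x_i\rangle\big]&=\frac{a_i}{2}(\tanh y_+-\tanh y_-)=\frac{a_i}{2}\cdot\frac{\sinh(2\beta a_i)}{\cosh y_+\cosh y_-}\\&\ge\beta q_i\,h(y_+)h(y_-)\ \ge\ \beta q_i\big(h(y_+)+h(y_-)-1\big).\end{aligned}$$
The first inequality uses $\sinh t\ge t$ for $t\ge0$, together with (2). The second uses $(1-h(y_+))(1-h(y_-))\ge0$.

The last expression equals $\beta q_i\big(2\,\mathbb E_{c_i}H_\mu(X_i)-1\big)$. Average over the other perturbations, sum over $i$, and apply (1) to $\mu$. Since $\sum_iq_i=k$, we obtain
$$g(\beta)\ge\beta\,(2s(\beta)-1).\tag{3}$$

**Step 4: Integration.** For fixed $\mathbf c$ we have
$$H(\mu)\ln2=\ln\sum_{\mathbf x\in C}e^{\beta W(\mathbf x)}-\beta\langle W\rangle,\qquad\frac{d}{d\beta}\langle W\rangle=\mathrm{Var}_\mu W.$$
Hence $g'\ge0$ and $\beta g'=-s'\ln2$. Multiplying (3) by $g'$ gives
$$gg'\ge(\ln2)(1-2s)s'.$$
Integrating from $0$ to $\beta$, we find
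$$g(\beta)^2\ge(2\ln2)\,s(\beta)\big(1-s(\beta)\big).\tag{4}$$

If $s(\beta)=1/2$ for some $\beta$, then (4) gives $g(\beta)\ge\sqrt{(\ln2)/2}$. Otherwise $s>1/2$ everywhere, by continuity. Since $g$ is bounded, (3) then forces $s(\beta)\to1/2$ as $\beta\to\infty$, and the same bound follows in the limit. In both cases $\mathcal R_{\mathbf a}(C)\ge k\sqrt{(\ln2)/2}$. $\square$

### Upper Bound

*Proof of Lemma 3.* Let $X=X(\mathbf c)$ be a maximizer, and let $q_i=I(c_i;X_i)$ be the mutual information between a perturbation and its coordinate. For every $S$, independence of the $c_i$ gives
$$q(S)=\sum_{i\in S}\big(1-H(c_i\mid X_i)\big)\le H(\mathbf c_S)-H(\mathbf c_S\mid X_S)\le H(X_S)\le\log|A_S|.$$
Thus $\mathbf q\in P(A)$.

By Pinsker's inequality, a sign with mean $m$ has entropy at most $1-m^2/(2\ln2)$. Taking $m_i=\mathbb E[c_i\mid X_i]$, we get
$$\mathbb E[c_iX_i]=\mathbb E[m_iX_i]\le\sqrt{\mathbb Em_i^2}\le\sqrt{(2\ln2)\,q_i}.$$
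Multiplying by $a_i$ and summing over $i$ proves the lemma. $\square$

### Computing the Projection Bound

*Proof of Lemma 1.* Step 1 of the algorithm leaves $U_{\mathbf a}$ unchanged. A constant coordinate has $q_i=0$ throughout $P(A)$, and we may set $q_i=0$ whenever $a_i=0$.

All denominators in Step 2 are positive. For $j=1$, this holds because no remaining coordinate is constant. Later, if some $i\notin F_j$ had $r(F_j\cup\{i\})=r(F_j)$, then $E_j\cup\{i\}$ would have had a larger ratio than $E_j$. Similarly $\lambda_j\ge\lambda_{j+1}$, since otherwise $E_j\cup E_{j+1}$ would have had a larger ratio than $E_j$.

Let $V=\sum_j\sqrt{r_j\,a^2(E_j)}=\sum_jr_j\sqrt{\lambda_j}$. For $\mathbf q\in P(A)$, the arithmetic–geometric mean inequality gives
$$\sum_ia_i\sqrt{q_i}\le\frac12\sum_j\left(\frac{a^2(E_j)}{\sqrt{\lambda_j}}+\sqrt{\lambda_j}\,q(E_j)\right)\le V.$$
The last step is summation by parts, using $q(F_j)\le r_1+\dots+r_j$ and the monotonicity of $\lambda_j$.

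The value $V$ is attained by setting $q_i=a_i^2/\lambda_j$ for $i\in E_j$. To check feasibility, fix $S$. The choice of $E_j$ and the submodularity of $r$ give
$$q(S\cap E_j)\le r\big(F_{j-1}\cup(S\cap E_j)\big)-r(F_{j-1})\le r(S\cap F_j)-r(S\cap F_{j-1}).$$
Summing over $j$ gives $q(S)\le r(S)$.

It remains to find $E_j$ efficiently. Let $\rho(T)=r(F_{j-1}\cup T)-r(F_{j-1})$, and start with $\lambda=0$. Minimize the submodular function $\lambda\rho(T)-a^2(T)$ over subsets of the remaining coordinates, which takes polynomial time (Orlin 2009). If a minimizer $T$ has negative value, replace $\lambda$ by $a^2(T)/\rho(T)$ and repeat. Otherwise, the set used in the last update has the largest ratio.

Suppose consecutive updates use $T$ and $T'$, found at parameters $\lambda<\lambda'$. Then $T'$ is no better than $T$ at $\lambda$ and strictly better at $\lambda'$. This implies $\rho(T')<\rho(T)$, so there are at most $n$ updates. $\square$

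### Algorithms for Theorem 2

We use the standard descriptions of relations by clauses (see Creignou, Kolaitis, and Zanuttini 2008). Relations preserved by $\wedge$, $\vee$, $\mathrm{maj}$ or $\oplus_3$ are conjunctions of Horn clauses, dual Horn clauses, 2-clauses or linear equations, respectively. For these languages, satisfiability remains in P after adding unit clauses. We can therefore find the variables that are constant on $A$, and we set their scales to zero.

**Case 1.** Relations preserved by both $\wedge$ and $\vee$ are conjunctions of implications and unit clauses, so $\delta_{\mathbf a}$ is computed by a minimum cut. Relations preserved by both $\mathrm{maj}$ and $\oplus_3$ are conjunctions of equalities, disequalities and unit clauses, so each connected component has at most two assignments to compare. In either case, Proposition 1(b,e) gives
$$\mathrm{Var}\,\delta_{\mathbf a}\le n\max_ia_i^2\le n\,\mathcal R_{\mathbf a}(A)^2.$$
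By Chebyshev's inequality, averaging $O(n/\epsilon^2)$ samples yields an FPRAS. This is the estimator of Kuck, Sabharwal, and Ermon (2018).

**Case 2.** The solution set is affine, so Theorem 1 applies.

**Case 3.** If $\neg$ or both constants are polymorphisms, then $A$ contains an antipodal pair. If $\wedge$ and $1$ are polymorphisms, then $A$ contains the all-true assignment and the meet of all solutions. These two solutions differ on every non-constant variable. The case $\{\vee,0\}$ is symmetric. Proposition 1(a,f) therefore gives
$$\|\mathbf a\|_2/\sqrt2\le\mathcal R_{\mathbf a}(A)\le\|\mathbf a\|_1\le\sqrt n\,\|\mathbf a\|_2,$$
and we output the left-hand side.

**Case 4.** We output $\max_ia_i$, which lies between $\mathcal R_{\mathbf a}(A)/n$ and $\mathcal R_{\mathbf a}(A)$ by Proposition 1(b).

### Hardness for Theorem 2

In this subsection assignments are written in bits. Every reduction uses the *indicator formula* $\Pi_m$ (Jeavons, Cohen, and Gyssens 1999). It has a variable $v_{\mathbf z}$ for each $\mathbf z\in\{0,1\}^m$. For each $R\in\Gamma$ and each matrix whose $m$ rows lie in $R$, it applies $R$ to the variables indexed by the columns. Its solutions are exactly the truth tables of the $m$-ary polymorphisms. We only need $m\le4$, so its size is constant.

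**Parity constraints (case 2).** We adapt the reduction of Guruswami, Micciancio, and Regev (2005) from the covering radius to the average distance. There is an $\eta>0$ for which the following is NP-hard (Chlebík and Chlebíková 2006): given a cubic graph on $N$ vertices and an integer $t$, decide whether its vertex cover number $\tau$ is at most $t$ or at least $t+\eta N$.

Fix a positive integer $b$ with $2^b\ge3/\eta$. Build a matrix $M$ over $\mathbb F_2$ with $b$ rows for each edge. For each vertex, include as columns all non-zero vectors supported on the $3b$ rows of its incident edges. The code $C=\ker M$ has length $\ell=(8^b-1)N$.

The columns include all unit vectors, so $\mathbf s=M\mathbf c$ is uniform. Also, $\mathrm{dist}(\mathbf c,C)$ is the least number of columns with sum $\mathbf s$. Call an edge *active* if its block of $\mathbf s$ is non-zero. If some columns sum to $\mathbf s$, their vertices cover the active edges. Conversely, given a cover of the active edges, assign each such edge to one covering endpoint. Restricting $\mathbf s$ to the edges assigned to each vertex writes $\mathbf s$ using at most one column per vertex of the cover. Thus $\mathrm{dist}(\mathbf c,C)$ is the vertex cover number of the active edges.

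The expected number of inactive edges is $2^{-b}\cdot3N/2\le\eta N/2$. Hence
$$\tau-\eta N/2\le\mathbb E\,\mathrm{dist}(\mathbf c,C)\le\tau.$$
By Proposition 1(c), it is NP-hard to distinguish $\mathcal R(C)\ge\ell-2t$ from $\mathcal R(C)\le\ell-2t-\eta N$. The gap is at least $\eta8^{-b}\ell$, while $\mathcal R(C)\le\ell$. Every row of $M$ has $8^b$ ones, so this already proves hardness with unit scales for the even parity relation of that arity.

Now let $\Gamma$ be any language in case 2. Introduce partial sums to rewrite the checks as equations $x\oplus y\oplus z=0$, and add one variable $F$. Replace each equation by a copy of $\Pi_3$ with
$$(v_{000},v_{011},v_{101},v_{110})=(F,x,y,z)$$
and four fresh variables. By Proposition 2(a), this copy forces $x\oplus y\oplus z=F$. When $F=0$, all four solutions of the equation are realized, by the three projections and $\oplus_3$. When $F=1$, complementing the code coordinates and partial sums gives a solution of the original equations.

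Give the $\ell$ code coordinates scale 1 and all other variables scale 0. The projected solution set $A$ satisfies $C\subseteq A\subseteq C\cup\overline C$, where $\overline C$ consists of the complemented codewords. The variables $\delta(\mathbf c,C)$ and $\delta(\mathbf c,\overline C)$ have the same mean. By Proposition 1(e), the positive part of each one's deviation has expectation at most $\sqrt\ell/2$. Therefore
$$\mathcal R(C)\le\mathcal R(A)\le\mathcal R(C)+\sqrt\ell,$$
and the linear gap survives for large $N$.

From now on neither case 1 nor case 2 applies. Thus $\oplus_3$ is not a polymorphism, and at most one of $\wedge,\vee$ is. The next three parts exhaust the possibilities. The first two use the theorem that the independence number $\alpha$ of an $N$-vertex graph is NP-hard to approximate within $N^{1-\epsilon}$, for every $\epsilon>0$ (Zuckerman 2007). By adding a universal vertex, we may assume that no vertex is isolated.

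**One of $\wedge,\vee$ is a polymorphism.** By symmetry, assume it is $\wedge$. Then $\neg$ is not a polymorphism, by De Morgan's law. We are in case 3 if the constant $1$ is a polymorphism, and in case 4 otherwise.

Take a variable $x_i$ for each vertex and two more variables $F,T$. For each edge $ij$, impose $\Pi_2$ on
$$(v_{00},v_{01},v_{10},v_{11})=(F,x_i,x_j,T).$$
The projections and $\wedge$ show that every independent set gives a solution with $(F,T)=(0,1)$. Hence $\mathcal R(A)\ge\alpha$ by Proposition 1(b).

If $F=0$, no edge has $x_i=x_j=1$. Otherwise $\vee$ or binary parity would be a polymorphism, and binary parity generates $\oplus_3$. So every solution with $F=0$ has at most $\alpha+1$ ones.

If $F=1$, each edge carries a polymorphism $f$ with $f(0,0)=1$. Since $f(x,x)$ is not negation, $f(1,1)=1$. If $f(1,0)=0$, then $f(x,x\wedge y)$ is the implication $x\to y$. This is impossible, because $(x\to y)\to y$ equals $x\vee y$. Symmetrically $f(0,1)=1$. Hence $f$ is the constant $1$, and the solution is all-true.

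Proposition 1(d) now gives $\alpha\le\mathcal R(A)\le2\alpha+2$ in case 4. In case 3 it gives
$$\alpha\le\mathcal R(A)\le2\alpha+2+\sqrt{2n\ln2}=O(\sqrt n\,\alpha).$$
Since $n=N+2$, ratio $n^{1-\epsilon}$ in case 4, or ratio $n^{1/2-\epsilon}$ in case 3, would approximate $\alpha$ within $O(N^{1-\epsilon})$.

**Majority is a polymorphism, but $\wedge$ and $\vee$ are not.** By Proposition 2(b), neither negation nor a constant is a polymorphism, so we are in case 4. Take variables $x_i,y_i$ for each vertex, together with $F,T$. For each edge $ij$, impose $\Pi_3$ with
$$v_{000}=v_{001}=F,\qquad v_{110}=v_{111}=T,\qquad(v_{100},v_{011},v_{010},v_{101})=(x_i,y_i,x_j,y_j).$$
These identifications exclude the third projection and leave the first two projections and $\mathrm{maj}$. The solutions are therefore the assignments in which $(F,T)=(0,1)$, $\mathbf x$ indicates an independent set, and $\mathbf y$ is the complement of $\mathbf x$. Proposition 1(b,d) gives $\alpha\le\mathcal R(A)\le4\alpha$. Since $n=2N+2$, ratio $n^{1-\epsilon}$ is NP-hard.

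**None of $\wedge,\vee,\mathrm{maj}$ is a polymorphism.** We are in case 3 or case 5. Index the variables of $\Pi_4$ by the sixteen functions $\phi:\{0,1\}^2\to\{0,1\}$, through their truth tables. By Proposition 2(c), the solutions are exactly the assignments
$$v_\phi=\pi(\phi(s,t)),$$
where $(s,t)\in\{0,1\}^2$ and $\pi$ is a unary polymorphism.

Consider a circuit of binary NAND gates in which every input feeds a gate. Take a variable for each input and gate, together with $F,T$. For each gate, impose a copy of $\Pi_4$. In that copy, identify the variables of the two constant functions with $F,T$, those of the two projections with the gate's inputs, and that of NAND with the gate's output. The other eleven variables are fresh. Finally, identify the circuit's output with $T$.

The solutions are of three kinds.

- If $F=T$, then $\pi$ is constant in every copy, so all variables are equal. This assignment is a solution exactly when that constant is a polymorphism.
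- If $(F,T)=(0,1)$, then $\pi$ is the identity in every copy. These solutions correspond bijectively to accepted inputs.
- If $(F,T)=(1,0)$, then $\pi$ is negation in every copy. These solutions are the complements of those of the second kind, and they occur only when $\neg$ is a polymorphism.

Given a CNF formula $\psi(\mathbf y)$ of length $L$, use a circuit of size $O(L)$ with inputs $p,\mathbf y$ and $\mathbf z\in\{0,1\}^L$. The circuit accepts when $p\wedge\psi(\mathbf y)$ holds. If neither constant is a polymorphism, it also accepts the all-zero input. It rejects everything else, and we attach dummy gates to any unused inputs. The resulting $\Gamma$-formula is always satisfiable and has $n=O(L)$ variables.

If $\psi$ is satisfiable, then $\mathbf z$ takes all values, so $\mathcal R(A)\ge L=\Omega(n)$. If $\psi$ is unsatisfiable, there are at most two solutions, so $\mathcal R(A)\le\sqrt{2n\ln2}$. This gap of order $\sqrt n$ proves hardness in case 3.

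In case 5, negation is not a polymorphism and at most one constant is. An unsatisfiable $\psi$ then leaves exactly one solution, so $\mathcal R(A)=0$. Thus $\mathcal R(A)>0$ if and only if $\psi$ is satisfiable, which completes the proof of Theorem 2. $\square$
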